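# One Half is the Sharp Lower Bound for Time-Averaged Drift Approximations in Diffusion Models with Symmetric Time-Varying Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-averaged drift approximation (TADA) fits a drift diffusion model by giving each trial a constant drift, equal to the temporal mean of its actual drift. Liu, Fengler, Frank and Harrison proved that TADA overestimates the drift in a one-boundary example, and their two-boundary simulations also show inflated effects. We determine how far the error can go in the other direction. We assume known symmetric boundaries, a start midway between them, and a drift that is linear in bounded covariates independent of the noise. For a single nonzero drift parameter, the ratio of the TADA limit to the true value always exceeds $1/2$. For several parameters, a nonzero true parameter vector lies in an explicit ellipsoid around the TADA limit. Both statements are exact when boundaries may vary within and across trials: every point of the ellipsoid occurs. For constant boundaries, equally rated options and a vanishingly weak gaze effect, the possible ratios are exactly those above $\frac{\pi}{\sqrt8}\cot\frac{\pi}{\sqrt8}\approx0.5504$. For constant boundaries and finitely many positive, untied ratings, the gaze process alone can send the estimate of an attentional discount $\eta\in[0,1)$ to any value above $-1$. This includes values that reverse the effect of attention.

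## 1. Introduction

**Drift diffusion models (DDMs)** represent a choice between two options as noisy evidence that accumulates until it reaches one of two boundaries (Ratcliff, 1978). If the drift follows a covariate such as gaze, each trial has its own first passage time density. The **time-averaged drift approximation (TADA)** avoids computing these densities by inserting the trial's mean drift into the constant-drift formula (Lombardi and Hare, 2021).

Liu et al. (2026) showed that TADA is inconsistent. Their proof concerns one boundary $b$ and a drift $\mu$ that is switched off at time $T$, and it gives a limit greater than $\max\{\mu,b/T\}$. For two boundaries they report simulations in which TADA exaggerates the effect of gaze, and they leave the limit undetermined. We know of no earlier bound for that case. This raises two questions: is overestimation the rule, and if not, what does a TADA estimate guarantee?

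We answer both for the symmetric models defined in Section 2.

1. Overestimation is not the rule, but the ratio of estimated to true drift always exceeds $1/2$. For several parameters the bound becomes an ellipsoid (Theorem 4.2).
2. The ellipsoid cannot be reduced if boundaries may vary within and across trials (Theorem 4.5).
3. For constant boundaries, equal ratings and weak gaze effects, the sharp constant is $0.5504\ldots$ (Theorem 5.3). Fast stationary switching, under a covariance condition, gives the ratio $1.8319\ldots$ (Theorem 5.4).
4. For constant boundaries and untied ratings, not even the sign of the attentional effect is guaranteed (Theorem 5.5).

The lower bound uses time discretization and rearrangement, an established method for exit problems (Burchard and Schmuckenschläger, 2001; Peres and Sousi, 2012). Its closest relative is Anderson's (1955) inequality, by which a deterministic drift can only hasten exit from a symmetric region; see also Geng and Markowsky (2024). We need a comparison of exit positions instead, valid up to every finite time. The constant-boundary results use a first-order perturbation of the exit law. Related expansions appear in Lindner (2004), Borovkov and Downes (2010) and Liang (2026).

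## 2. Attentional Drift Diffusion Models

We consider
$$
\mathrm dX(t)=\theta^\top Z(t)\,\mathrm dt+\sigma\,\mathrm dW(t),\qquad X(0)=0,\qquad \tau\triangleq\inf\{t:|X(t)|\ge b(t)\},\tag{1}
$$
where $W$ is a Brownian motion and $\theta\in\mathbb R^d$ is unknown. A **design** is a law for the observed pair $(Z,b)$ with the following properties.

- $(Z,b)$ is independent of $W$.
- $Z$ is a measurable process bounded by a constant.
- $b$ is one of finitely many bounded Lipschitz functions with $b\ge0$ and $b(0)>0$.

Trials are independent and identically distributed. We write
$$
D(t)\triangleq\int_0^tZ(s)\,\mathrm ds,\qquad M(t)\triangleq\theta^\top D(t).
$$

A **gaze path** is a function $V$ with values $+1$ (option A) and $-1$ (option B) that switches finitely often on bounded intervals. A **gaze process** is a random gaze path. It is **counterbalanced** if $V$ and $-V$ have the same law.

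In the **attentional DDM (aDDM)** of Krajbich et al. (2010), the options have ratings $r_A,r_B$. The drift is $\kappa(r_A-\eta r_B)$ when $V=1$ and $\kappa(\eta r_A-r_B)$ when $V=-1$. This is (1) with
$$
Z(t)=\big(r_A-r_B,\ (r_A+r_B)V(t)\big),\qquad \theta=\tfrac\kappa2(1+\eta,\ 1-\eta).\tag{2}
$$
If both ratings equal a fixed $r$, only the gaze effect $\gamma=\kappa r(1-\eta)$ remains:
$$
\mathrm dX(t)=\gamma V(t)\,\mathrm dt+\sigma\,\mathrm dW(t).\tag{3}
$$

## 3. Time-averaged Drift Approximation

By Girsanov's theorem, a constant drift $\mu$ multiplies the driftless law of $(\tau,X(\tau))$ by $\exp\{(\mu X(\tau)-\mu^2\tau/2)/\sigma^2\}$. TADA substitutes $\mu=\theta^\top D(\tau)/\tau$, so its log-likelihood is quadratic in $\theta$. Let $D_i$ and $X_i$ be the values at the end of trial $i$. The unconstrained maximizer is
$$
\widehat\theta_n^{\rm TADA}=\Big(\sum_{i=1}^n\frac{D_iD_i^\top}{\tau_i}\Big)^{-1}\sum_{i=1}^n\frac{D_iX_i}{\tau_i}.
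$$
This formula is the same whether $\sigma$ is known or fitted. Dividing $X$, $\theta$ and $b$ by $\sigma$, we take $\sigma=1$ from now on.

The summands are bounded by a multiple of $1+\tau_i$, which is integrable by Lemma 4.1 below. Hence $\widehat\theta_n^{\rm TADA}$ converges almost surely to
$$
\widetilde\theta\triangleq H^{-1}g,\qquad H\triangleq\mathbb E\Big[\frac{D(\tau)D(\tau)^\top}{\tau}\Big],\qquad g\triangleq\mathbb E\Big[\frac{D(\tau)X(\tau)}{\tau}\Big],\tag{4}
$$
provided $H$ is positive definite. For a mixture of designs, $H$ and $g$ are the corresponding weighted averages.

For $d=1$ and $\theta\ne0$, the **recovery ratio** is
$$
R\triangleq\frac{\widetilde\theta}{\theta}=\frac{\mathbb E[M(\tau)X(\tau)/\tau]}{\mathbb E[M(\tau)^2/\tau]}.\tag{5}
$$
Mixing two designs produces every ratio between their two ratios.

## 4. Mathematical Analysis

### 4.1. Preliminaries

We first collect some regularity facts, which are proved in Appendix A.

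**Lemma 4.1.** *Fix $\theta$ and a deterministic design $(Z,b)$.*

1. *The law of $\tau$ has no atoms. Its tail decays exponentially, with constants depending only on bounds for $|\theta^\top Z|$ and $b$. Almost surely, $\tau=\inf\{t:|X(t)|>b(t)\}$.*
2. *If the covariates $Z_k$ are uniformly bounded and $D_k\to D$ uniformly, then $H_k\to H$ and $g_k\to g$.*
3. *Every real 1-Lipschitz function vanishing at $0$ is a uniform limit of integrals of gaze paths.*

For integrable $u\ge0$ on $\mathbb R$, let $u^*$ be its symmetric decreasing rearrangement. This is the even function, nonincreasing in $|w|$, whose superlevel sets have the same measures as those of $u$. We use two classical facts (Lieb and Loss, 2001, Chapter 3):
$$
\sup_{|A|=2r}\int_Au=\int_{-r}^ru^*,\qquad \int u_1\,(u_2*u_3)\le\int u_1^*\,(u_2^**u_3^*).\tag{6}
$$
The second is Riesz's inequality for nonnegative functions. Define
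$$
I(u)\triangleq\int w^2u(w)\,\mathrm dw=\int_0^\infty2r\int_{|w|>r}u(w)\,\mathrm dw\,\mathrm dr.\tag{7}
$$
By (6) and (7), $I(u^*)\le I(v)$ whenever $v^*=u^*$.

### 4.2. A Lower Bound

Write $\|x\|_H^2=x^\top Hx$.

**Theorem 4.2.** *For every $\theta\ne0$ and every design with positive definite $H$,*
$$
\|\theta-\widetilde\theta\|_H<\|\widetilde\theta\|_H,\qquad\text{equivalently}\qquad\theta^\top H\widetilde\theta>\tfrac12\,\theta^\top H\theta.\tag{8}
$$
*In particular, $R>1/2$ when $d=1$.*

The true parameter therefore lies inside the ellipsoid that is centered at $\widetilde\theta$ and passes through the origin. The TADA fit estimates both its center and its shape.

The proof rests on two lemmas. They track the quantity $S(u)\triangleq I(u)-I(u^*)$, which measures how far $u$ is from being symmetric and decreasing.

**Lemma 4.3.** *Let $u\ge0$ satisfy $\int u\le1$ and $I(u)<\infty$.*

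1. *$S(u)\ge\big(\int wu(w)\,\mathrm dw\big)^2$.*
2. *If $\phi$ is a centered Gaussian density, then $S(\phi*u)\le S(u)$.*
3. *If $J=\{w:|w+m|<c\}$ with $c\ge0$, then*
$$
S(u\mathbb 1_J)\le S(u)+\int_{J^c}\big((w+m)^2-w^2\big)u(w)\,\mathrm dw.
$$

*Proof.* We may assume $\int u>0$.

For part 1, translate $u$ to have mean zero. The translate has the same rearrangement, so $I(u^*)\le I(u)-(\int wu)^2/\int u$. Now use $\int u\le1$.

For part 2, apply (6) with $u_1=\mathbb 1_A$ to obtain
$$
\int_{-r}^r(\phi*u)^*\le\int_{-r}^r\phi*u^*\qquad(r>0).
$$
The two integrands have equal total mass. If $\phi$ has variance $\delta$, then (7) gives
$$
I((\phi*u)^*)\ge I(\phi*u^*)=I(u^*)+\delta\int u.
$$
Subtract this from $I(\phi*u)=I(u)+\delta\int u$.

For part 3, note that $(u\mathbb 1_J)^*$ vanishes almost everywhere outside $(-c,c)$. The two terms of
$$
v(x)=(u\mathbb 1_J)^*(x)+u(x-m)\mathbb 1_{\{|x|\ge c\}}
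$$
therefore live on disjoint sets, and $v^*=u^*$. Hence
$$
I(u^*)\le I(v)=I((u\mathbb 1_J)^*)+\int_{J^c}(w+m)^2u(w)\,\mathrm dw.
$$
Combine this with $I(u\mathbb 1_J)=I(u)-\int_{J^c}w^2u$. ∎

**Lemma 4.4.** *For a deterministic design and every $t>0$,*
$$
\mathbb E\big[X(\tau)^2-W(\tau)^2;\ \tau\le t\big]\ge\big(\mathbb E[W(\tau);\ \tau\le t]\big)^2.\tag{9}
$$

*Proof.* Put $t_j=jt/n$ for $j\ge1$, and let $\tau^{(n)}$ be the first $t_j$ with $|X(t_j)|\ge b(t_j)$. Let $u_j$ be the sub-probability density of $W(t_j)$ on $\{\tau^{(n)}>t_j\}$. With $\phi$ the $N(0,t/n)$ density and $J_j=\{w:|w+M(t_j)|<b(t_j)\}$,
$$
u_1=\phi\mathbb 1_{J_1},\qquad u_j=(\phi*u_{j-1})\mathbb 1_{J_j}.
$$
We have $S(\phi)=0$. By Lemma 4.3, step $j$ increases $S$ by at most $\mathbb E[X(t_j)^2-W(t_j)^2;\tau^{(n)}=t_j]$. Summing over $j\le n$ gives
$$
\mathbb E\big[X(\tau^{(n)})^2-W(\tau^{(n)})^2;\tau^{(n)}\le t\big]\ge S(u_n)\ge\big(\mathbb E[W(t);\tau^{(n)}>t]\big)^2.
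$$
By Lemma 4.1, $\tau^{(n)}\to\tau$ almost surely and $\mathbb P(\tau=t)=0$. Both integrands are bounded by a multiple of $1+\sup_{s\le t}|W(s)|$, so we may let $n\to\infty$. Finally, optional stopping gives $\mathbb E[W(t);\tau>t]=-\mathbb E[W(\tau);\tau\le t]$. ∎

*Proof of Theorem 4.2.* Condition on $(Z,b)$. Since $X=M+W$,
$$
Y\triangleq X(\tau)^2-W(\tau)^2=2M(\tau)X(\tau)-M(\tau)^2=2M(\tau)W(\tau)+M(\tau)^2.
$$
The middle expression shows that $Y/\tau$ is integrable. Fubini's theorem and (9) give
$$
\mathbb E[Y/\tau]=\int_0^\infty t^{-2}\,\mathbb E[Y;\tau\le t]\,\mathrm dt\ge0.
$$

Suppose that equality holds. Both sides of (9) then vanish for almost every $t$, and by continuity for every $t$. Thus $\mathbb E[W(\tau)\mid\tau]=0$, and
$$
0=\mathbb E[Y;\tau\le t]=\mathbb E[M(\tau)^2;\tau\le t]\qquad\text{for all }t.
$$
So equality forces $M(\tau)=0$ almost surely.

Now average over $(Z,b)$. Because $\mathbb E[M(\tau)^2/\tau]=\theta^\top H\theta>0$, the conditional inequality is strict with positive probability. By (4),
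$$
0<\mathbb E[Y/\tau]=2\theta^\top H\widetilde\theta-\theta^\top H\theta=\|\widetilde\theta\|_H^2-\|\theta-\widetilde\theta\|_H^2.\qquad∎
$$

### 4.3. A Sharp Example

The next theorem shows that $\widetilde\theta$ and the shape of $H$ place no further restriction on $\theta$.

**Theorem 4.5.** *Let $K$ be a positive definite $d\times d$ matrix, and suppose $\|\theta-\vartheta\|_K<\|\vartheta\|_K$. There is a design, with boundaries varying within and across trials, for which the true parameter $\theta$ gives $\widetilde\theta=\vartheta$ and $H$ is a positive multiple of $K$. In particular, the set of recovery ratios over all designs is exactly $(1/2,\infty)$.*

The construction uses wide boundaries. Removing a few paths far from the center cancels a shift in the mean of the surviving paths while barely changing their total probability.

*Proof.* **Step 1: a stopped random walk.** Fix $\beta>1$ and $n\ge1$. For a standard normal $\xi$, put
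$$
p=\mathbb P(|\xi|\ge\beta),\qquad q=\mathbb E[\xi^2;|\xi|\ge\beta],\qquad a=\sqrt{1-p}.
$$
Then $1-a\le p\le q/\beta^2$ and $0<1-q<a$. As $s\to\infty$, uniformly for bounded $y$,
$$
\mathbb P(|y+s\xi|\ge\beta s)\to p,\qquad \mathbb E[y+s\xi;\ |y+s\xi|\ge\beta s]\to qy.\tag{10}
$$
Indeed, the expectation equals $sF(y/s)$, where $F(x)=\mathbb E[x+\xi;|x+\xi|\ge\beta]$ is smooth with $F(0)=0$ and $F'(0)=q$.

Let $m_0=0$ and $m_j=a^{-j}$ for $1\le j\le n$. With independent standard normals $\xi_j$, define
$$
Y_0=0,\qquad Y_j=Y_{j-1}+m_j-m_{j-1}+s_j\xi_j.
$$
Let $N$ be the first $j\in\{1,\dots,n\}$ with $|Y_j|\ge\beta s_j$, or $N=\infty$ if there is none.

On $\{N\ge j\}$, the variable $Y_{j-1}$ is bounded by a constant that does not involve $s_j$. We can therefore choose $s_1,s_2,\dots,s_n$ in turn so that the errors in (10) are at most $\delta$ at every step. With $\pi_j=\mathbb P(N\ge j)$ and $y_j=\mathbb E[Y_j;N\ge j]$, the following then hold up to errors of at most $\delta$:
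$$
\mathbb P(N=j)=p\pi_j,\qquad \mathbb E[Y_j;N=j]=qy_j,
$$
$$
\pi_{j+1}=a^2\pi_j,\qquad y_{j+1}=(1-q)y_j+(m_{j+1}-m_j)\pi_{j+1}.
$$
As $\delta\to0$ we get $\pi_j\to a^{2j-2}$ and $m_jy_j\to z_j$, where
$$
z_1=a^{-2},\qquad z_{j+1}=\frac{1-q}{a}z_j+\frac{1-a}{a^2}.
$$
Consequently,
$$
\frac{\sum_{j\le n}m_j\mathbb E[Y_j;N=j]}{\sum_{j\le n}m_j^2\,\mathbb P(N=j)}\longrightarrow R_{n,\beta}\triangleq\frac{qa^2}{p}\cdot\frac1n\sum_{j=1}^nz_j.\tag{11}
$$
For $n=1$ we have $R_{1,\beta}=q/p\ge\beta^2$. The recursion for $z_j$ is a contraction with fixed point $(1-a)/(a(q-1+a))$, so
$$
\lim_{n\to\infty}R_{n,\beta}=\frac a{1+a}\cdot\frac q{q-(1-a)}\le\frac1{2(1-\beta^{-2})}.
$$
The left side of (11) can thus be made arbitrarily large, or smaller than any given number above $1/2$.

**Step 2: embedding in continuous time.** Fix $\beta,n,s_1,\dots,s_n$. Put $t_0=T$, $t_j=t_{j-1}+s_j^2$ for $1\le j\le n$, and $t_{n+1}=t_n+s_n^2$. Let $M$ vanish outside $(t_0,t_{n+1})$, equal $m_j$ at $t_j$ for $j\le n$, and be linear between these times. Set
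$$
c_0=1/T,\qquad c_j=\beta s_j\quad(1\le j\le n),\qquad c_{n+1}=0.
$$
Let $\tau^\circ$ be the first $t_j$ with $|X(t_j)|\ge c_j$, where $X=M+W$.

Consider the ratio (5) with $\tau^\circ$ in place of $\tau$. Paths stopped at $t_0$ or $t_{n+1}$ contribute nothing. Conditionally on $\tau^\circ>t_0$, the values $X(t_j)$, $j\le n$, form the walk of Step 1 started within $1/T$ of zero. Also $t_j/T\to1$, and ties $|Y_j|=\beta s_j$ have probability zero. By dominated convergence, the ratio tends to the left side of (11) as $T\to\infty$.

Now fix $T$ and take the bounded Lipschitz boundary
$$
b_L(t)=\min\Big\{L,\ \min_j\big(c_j+L|t-t_j|\big)\Big\}.
$$
Its exit time is at most $\tau^\circ$. It tends to $\tau^\circ$ as $L\to\infty$, because $|X|<c_j$ near each $t_j<\tau^\circ$, while $b_L\to\infty$ uniformly away from the $t_j$. The integrands in (5) are bounded by a multiple of $1+\sup_{t\le t_{n+1}}|W(t)|$, so the ratios converge too.

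Taking $Z=M'/\theta$ and mixing two such designs, we obtain every $R>1/2$ for every scalar $\theta\ne0$.

**Step 3: several parameters.** The hypothesis says that $\theta^\top K(\vartheta-\theta/2)>0$. Two vectors with positive inner product can be moved into the open positive orthant by one orthogonal map. So there is a matrix $A$ with $A^\top A=K$ such that $A\theta$ and $A(\vartheta-\theta/2)$ have positive coordinates.

Writing $Z=A^\top\bar Z$ gives new parameters $A\theta$ and $A\widetilde\theta$, and $H=A^\top\bar HA$. We may therefore assume that $K$ is the identity, $\theta_j>0$ and $\vartheta_j/\theta_j>1/2$ for every $j$.

Use $d$ experimental conditions. In condition $j$, only covariate $j$ is nonzero, and it follows a scalar design with ratio $\vartheta_j/\theta_j$. Give this condition a probability inversely proportional to its scalar value of $H$. Then $H$ is a multiple of the identity and $\widetilde\theta=\vartheta$. ∎

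Since the $s_j$ may be arbitrarily large, we can arrange $|M'|\le|\gamma|$ for any given $\gamma\ne0$. Lemma 4.1 then replaces the covariate by a gaze path. So, with time-varying boundaries, $1/2$ is sharp already in model (3).

## 5. Examples with Constant Boundaries

In this section the boundary is constant. Changing the units of time and evidence, we take $b\equiv1$ and $\sigma=1$. The choice is $C=X(\tau)\in\{-1,1\}$.

### 5.1. First-order Formulas

Let $f$ be the density of the exit time of $W$ from $(-1,1)$, and put $\lambda=\pi^2/8$. It is classical that $f$ is smooth and positive on $(0,\infty)$, with Laplace transform $1/\cosh\sqrt{2p}$. The partial fraction expansion of $\coth$ gives, for $\operatorname{Re}p>-\pi^2/2$,
$$
\Lambda(p)\triangleq\sqrt{2p}\coth\sqrt{2p}=1+\int_0^\infty(1-e^{-pr})\Pi(r)\,\mathrm dr,\qquad \Pi(r)\triangleq\sum_{j\ge1}j^2\pi^2e^{-j^2\pi^2r/2}.\tag{12}
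$$
In this range, $\int_0^\infty r|e^{-pr}|\Pi(r)\,\mathrm dr<\infty$. For a function $y$ vanishing on $(-\infty,0]$, set
$$
\mathcal Ly(t)\triangleq y(t)+\int_0^\infty\big(y(t)-y(t-r)\big)\Pi(r)\,\mathrm dr.
$$
We also define
$$
c_*\triangleq\Lambda(-\lambda/2)=\frac\pi{\sqrt8}\cot\frac\pi{\sqrt8}=0.5504\ldots,\qquad w_\nu(t)\triangleq e^{-\nu^2t/2}\Big(\frac{\cosh\nu}t-\nu\sinh\nu\Big).
$$

For a deterministic real $L$-Lipschitz function $D$ with $D(0)=0$, let $\mathbb E_{\nu,\varepsilon}$ refer to the drift $\nu+\varepsilon D'(t)$. Put
$$
B_\nu(D)\triangleq\mathbb E_{\nu,0}\big[D(\tau)^2/\tau\big]=\cosh\nu\int_0^\infty e^{-\nu^2t/2}\frac{D^2f}t\,\mathrm dt,
$$
$$
Q_\nu(D)\triangleq\int_0^\infty w_\nu\,D\,\mathcal L(Df)\,\mathrm dt-\nu\,\mathbb E_{\nu,0}\big[D(\tau)^2(C/\tau-\nu)\big].
$$
The next lemma is proved in Appendix B.

**Lemma 5.1.**

1. *$e^{\lambda t}f(t)$ increases to a finite limit. The function $y=Df$ satisfies $\|y-y(\cdot-r)\|_1\le cLr$ for an absolute constant $c$.*
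2. *If $|F(t,\pm1)|\le c'(1+t)$, then $\mathbb E_{\nu,\varepsilon}F(\tau,C)=\mathbb E_{\nu,0}F(\tau,C)+O(\varepsilon)$.*
3. *For $F(\tau,C)=D(\tau)(C/\tau-\nu)$, this error equals $\varepsilon Q_\nu(D)+O(\varepsilon^2)$.*

*The implied constants, as $\varepsilon\to0$, depend only on $L$, $\nu$ and $c'$.*

Our examples come from two families of functions.

**Lemma 5.2.** *Let $\chi\not\equiv0$ be smooth, real and compactly supported in $(0,\infty)$.*

1. *For $D(t)=e^{-\lambda t/2}\chi(t/T)/f(t)$, we have $Q_0(D)/B_0(D)\to c_*$ as $T\to\infty$.*
2. *For $D(t)=\chi(t)\sin(\omega t)/f(t)$, as $\omega\to\infty$, $B_\nu(D)$ has a finite positive limit and*
$$
\omega^{-1/2}Q_\nu(D)\to\frac12\int_0^\infty\frac{w_\nu\chi^2}f\,\mathrm dt.
$$

*Proof.* By (12),
$$
\mathcal L(e^{pt}\chi)(t)-\Lambda(p)e^{pt}\chi(t)=e^{pt}\int_0^\infty e^{-pr}\big(\chi(t)-\chi(t-r)\big)\Pi(r)\,\mathrm dr.\tag{13}
$$
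The right side is $O(|e^{pt}|\,\|\chi'\|_\infty)$, with a constant depending only on $\operatorname{Re}p$.

For part 1, apply (13) to $\chi(\cdot/T)$ with $p=-\lambda/2$. This gives
$$
B_0(D)=\int\frac{\chi(t/T)^2}{e^{\lambda t}f(t)}\frac{\mathrm dt}t,\qquad |Q_0(D)-c_*B_0(D)|\le O(T^{-1})\int\frac{|\chi(t/T)|}{e^{\lambda t}f(t)}\frac{\mathrm dt}t.
$$
By Lemma 5.1, both integrals have finite positive limits.

For part 2, take $p=i\omega$. Since $\Lambda(i\omega)=(1+i)\sqrt\omega+o(1)$, the imaginary part of (13) gives
$$
\mathcal L(Df)=\sqrt\omega\,\chi(t)(\sin\omega t+\cos\omega t)+O(1).
$$
The second term of $Q_\nu(D)$ stays bounded. Both claims now follow from the Riemann–Lebesgue lemma. ∎

### 5.2. Equally Rated Options

**Theorem 5.3.** *Consider model (3) with constant boundaries.*

1. *For every gaze process, the weak-effect ratio $R_0\triangleq\lim_{\gamma\to0}\widetilde\gamma/\gamma$ exists. Its set of values over all gaze processes is exactly $(c_*,\infty)$.*
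2. *For every fixed $\gamma\ne0$, the set of ratios $\widetilde\gamma/\gamma$ over all gaze processes contains $(c_*,\infty)$ and is contained in $(1/2,\infty)$.*

*Proof.* Without drift, $C$ is a fair sign independent of $\tau$ and $V$. Lemma 5.1, applied conditionally on $V$, therefore gives
$$
R_0=\mathbb E[Q_0(D)]\big/\mathbb E[B_0(D)].\tag{14}
$$
Fix a gaze path and write $B=B_0(D)>0$. Since $D(t)/t$ is bounded, part 1 of Lemma 5.1 justifies Fubini's theorem in
$$
Q_0(D)=B+\int_0^\infty\Pi(r)\Big(B-\int_r^\infty\frac{D(t)}tD(t-r)f(t-r)\,\mathrm dt\Big)\mathrm dr.\tag{15}
$$
Put $v=D\sqrt{f/t}$, so that $\|v\|_2^2=B$. The inner integrand equals
$$
v(t)v(t-r)\sqrt{\frac{(t-r)f(t-r)}{tf(t)}}.
$$
The square root is strictly less than $e^{\lambda r/2}$, because $e^{\lambda t}f(t)$ increases. By the Cauchy–Schwarz inequality, the inner integral is strictly less than $e^{\lambda r/2}B$. Equations (12) and (15) give $Q_0(D)>\Lambda(-\lambda/2)B$, and hence $R_0>c_*$.

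Conversely, Lemma 5.2 supplies functions $D$ for which $Q_0/B_0$ is arbitrarily close to $c_*$, and others for which it is arbitrarily large. Multiplying by a constant, we may assume $|D'|\le1$. Approximate such a $D$ uniformly by integrals $D_k$ of gaze paths, and put $e_k=\|(D_k-D)f\|_1$. Then $e_k\to0$ and
$$
\|\mathcal L(D_kf)-\mathcal L(Df)\|_1\le e_k+\int_0^\infty2\min\{e_k,cr\}\,\Pi(r)\,\mathrm dr\to0.
$$
Also $D_k(t)/t\to D(t)/t$ pointwise and boundedly. Thus $Q_0(D_k)\to Q_0(D)$ and $B_0(D_k)\to B_0(D)$. Mixing two gaze paths in (14) completes part 1.

For part 2, keep $\gamma$ fixed and use the covariate $\varepsilon D'$, with the same functions $D$. By (5) and Lemma 5.1, its ratio tends to $Q_0(D)/B_0(D)$ as $\varepsilon\to0$. Fix a small $\varepsilon$, replace the covariate by a gaze path using Lemma 4.1, and mix. The other inclusion is Theorem 4.2. ∎

Replacing $V$ by $-V$ changes neither $H$ nor $g$ in model (3), so these examples can be counterbalanced.

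One might expect the bias to disappear when fixations are very short. The next result shows that it persists.

**Theorem 5.4.** *Let $V$ be a gaze process with $\mathbb E[V(s)V(t)]=\rho(t-s)$, where $\rho$ is integrable and $\int_{\mathbb R}\rho>0$. In model (3) with constant boundaries and gaze $V(t/h)$,*
$$
\lim_{h\to0}\ \lim_{\gamma\to0}\ \frac{\widetilde\gamma}\gamma=2G=1.8319\ldots,
$$
*where $G=\sum_{j\ge0}(-1)^j/(2j+1)^2$ is Catalan's constant.*

*Proof.* Substitute $t+r$ for $t$ in the inner integral of (15). The expectation of the term in parentheses becomes
$$
\int_0^\infty f(t)\,\frac r{t+r}\Big(\frac{\mathbb E[D(t)^2]}t-\frac{\mathbb E[D(t)(D(t+r)-D(t))]}r\Big)\mathrm dt.
$$
Integrating $\rho$ gives, as $h\to0$,
$$
\frac{\mathbb E[D(t)^2]}{ht}\to\int_{\mathbb R}\rho,\qquad \frac{|\mathbb E[D(t)(D(t+r)-D(t))]|}{hr}\le\frac1r\int_0^r\!\int_{u/h}^\infty|\rho(x)|\,\mathrm dx\,\mathrm du\to0.
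$$
Both quantities are at most $\|\rho\|_1$. So (14) and dominated convergence yield
$$
R_0\to1+\iint f(t)\Pi(r)\frac r{t+r}\,\mathrm dr\,\mathrm dt,
$$
provided the double integral is finite.

To evaluate it, use $r/(t+r)=\int_0^\infty te^{-pt}(1-e^{-pr})\,\mathrm dp$. Differentiating the Laplace transform of $f$ gives $\int te^{-pt}f\,\mathrm dt=\tanh z/(z\cosh z)$ with $z=\sqrt{2p}$. By Tonelli's theorem and (12), the limit is
$$
\int_0^\infty\Lambda(p)\int_0^\infty te^{-pt}f(t)\,\mathrm dt\,\mathrm dp=\int_0^\infty\frac{z\,\mathrm dz}{\cosh z}=2G.\qquad∎
$$

In Table 2 of Liu et al. (2026), TADA multiplies the difference between the two drifts by $(1.684+1.478)/1.8\approx1.76$. That simulation has a finite effect, a small baseline drift and an off-center start, so its closeness to $2G$ is only suggestive.

### 5.3. Attentional DDM

In model (3), TADA always has the correct sign in the limit. This fails when the ratings differ. Following (2), write
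$$
\widetilde\kappa=\widetilde\theta_1+\widetilde\theta_2,\qquad\widetilde\eta=(\widetilde\theta_1-\widetilde\theta_2)/\widetilde\kappa.
$$

**Theorem 5.5.** *Consider the aDDM with constant boundaries, $\kappa>0$ and $0\le\eta<1$. Suppose the ratings take finitely many positive values and $r_A\ne r_B$ almost surely. For every $\eta^\dagger>-1$, there is a counterbalanced gaze process, independent of the ratings and the noise, for which $\widetilde\kappa>0$ and $\widetilde\eta=\eta^\dagger$.*

For $\eta^\dagger>1$, TADA reports that looking at an option hurts it, although in truth looking helps.

*Proof.* Put $\Delta=r_A-r_B$, $\Sigma=r_A+r_B$ and $\nu=\theta_1\Delta$. The variable $\nu$ takes finitely many nonzero values. So all the corresponding functions $w_\nu$ are positive for small $t$ and negative for large $t$.

Apply part 2 of Lemma 5.2 with $\chi$ supported in each of these two regions. We obtain Lipschitz functions $D_+$ and $D_-$ for which $\mathbb E[\Sigma^2Q_\nu]/\mathbb E[\Sigma^2B_\nu]$ is, respectively, as positive and as negative as we wish.

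Let the scalar function $D$ equal $D_+$ with probability $s$ and $D_-$ otherwise, and let $U$ be a fair sign. Take $D$, $U$, the ratings and $W$ independent. Temporarily replace $V$ in (2) by $\varepsilon UD'$. The equations $H\widetilde\theta=g$ become
$$
\begin{aligned}
H_{11}(\widetilde\theta_1-\theta_1)+H_{12}\widetilde\theta_2&=\mathbb E[\Delta(C-\nu\tau)]=\theta_2H_{12},\\
H_{12}(\widetilde\theta_1-\theta_1)+H_{22}\widetilde\theta_2&=\varepsilon\,\mathbb E[U\Sigma D(\tau)(C/\tau-\nu)].
\end{aligned}\tag{16}
$$
The first line uses $\mathbb E[\Delta W(\tau)]=0$, which follows from optional stopping.

Apply Lemma 5.1 conditionally on $D$, $U$ and the ratings, with perturbation size $\varepsilon U\theta_2\Sigma$. Terms that are odd in $U$ cancel, so
$$
H_{12}=O(\varepsilon^2),\qquad H_{22}=\varepsilon^2\,\mathbb E[\Sigma^2B_\nu(D)]+O(\varepsilon^3).
$$
The entry $H_{11}$ has a positive limit, and the right side of the second line of (16) is $\varepsilon^2\theta_2\mathbb E[\Sigma^2Q_\nu(D)]+O(\varepsilon^3)$. Hence $H$ is positive definite for small $\varepsilon>0$, and, uniformly in $s\in[0,1]$,
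$$
\widetilde\theta_1\to\theta_1,\qquad\widetilde\theta_2\to\theta_2\,\frac{\mathbb E[\Sigma^2Q_\nu(D)]}{\mathbb E[\Sigma^2B_\nu(D)]}\qquad(\varepsilon\to0).
$$

Let $k=(1-\eta^\dagger)/(1+\eta^\dagger)>-1$, and recall that $\theta_1,\theta_2>0$. Choose $D_\pm$, and then $\varepsilon$ with $|\varepsilon D_\pm'|\le1$, so that:

- $H$ is positive definite and $\widetilde\theta_1>0$ for every $s\in[0,1]$;
- $\widetilde\theta_2-k\widetilde\theta_1$ is negative at $s=0$ and positive at $s=1$.

Now replace $\varepsilon D_\pm'$ by gaze paths $V_\pm$ whose integrals are uniformly close to $\varepsilon D_\pm$. Both properties persist, by Lemma 4.1 and because $H$ and $g$ are affine in $s$. The resulting gaze process takes the values $\pm V_+,\pm V_-$ and is counterbalanced.

By the intermediate value theorem, $\widetilde\theta_2=k\widetilde\theta_1$ for some $s$. For this $s$, $\widetilde\kappa=(1+k)\widetilde\theta_1>0$ and $\widetilde\eta=\eta^\dagger$. ∎

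This is compatible with Theorem 4.2, because $H_{22}$ is small and the ellipsoid (8) is long in the direction of the gaze effect.

## 6. Conclusion

The overestimation theorem of Liu et al. (2026) does not extend to two boundaries. For known symmetric boundaries and a centered start, it is replaced by the ellipsoid (8), which is exact over the designs of Section 2. The ellipsoid protects the sign of a single drift parameter, but not the sign of a gaze effect fitted alongside a value difference. Since the recovery ratio depends on the gaze process, no fixed correction factor can repair TADA. This supports the use of exact likelihood methods such as that of Liu et al. (2025).

The extremal examples use narrow dips in the boundary or very short fixations. They identify what can be guaranteed and are not meant as models of typical participants. The symmetry assumption cannot simply be dropped, since in the one-boundary example of Liu et al. (2026) a negative drift has a positive TADA limit.

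One gap remains. For constant boundaries and a fixed nonzero effect in model (3), we have shown only that the infimum of the recovery ratio lies in $[1/2,c_*]$. We conjecture that it equals $c_*$.

## Appendix A. Proof of Lemma 4.1

*Part 1.* On $\{\tau>j\}$, each of the first $j$ unit increments of $W$ has absolute value at most $2\sup b+\sup|\theta^\top Z|$. Their independence gives the exponential tail. Next, $\mathbb P(\tau=t)\le\mathbb P(|X(t)|=b(t))=0$.

By the strong Markov property and the law of the iterated logarithm, $(W(\tau+h)-W(\tau))/h$ is almost surely unbounded above and below as $h\downarrow0$. Since $M$ and $b$ are Lipschitz, $|X|>b$ at times arbitrarily soon after $\tau$.

*Part 2.* Drive all the processes by the same $W$, so that $X_k\to X$ uniformly. The function $b-|X|$ has a positive minimum on each compact subset of $[0,\tau)$, and it is negative at times arbitrarily soon after $\tau$. Hence $\tau_k\to\tau$ almost surely, and the integrands in (4) converge. They are bounded by a multiple of $1+\tau_k$, so part 1 gives uniform integrability.

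*Part 3.* This is the usual chattering approximation of control theory. Split time into intervals of length $\delta$. On each interval, use $+1$ and then $-1$, placing the switch so that the integral matches the increment of the given function. The uniform error is at most $2\delta$. ∎

## Appendix B. Proof of Lemma 5.1

In this appendix, $\tau$ is the exit time of $W$ from $(-1,1)$ and $C=W(\tau)$.

*Part 1.* The product formula for $\cosh$ shows that $\tau$ is distributed as a sum of independent exponential variables with rates $(2j-1)^2\lambda$, $j\ge1$ (Biane et al., 2001). Let $\tau'$ be the sum over $j\ge2$, with density $f_1$. Then
$$
e^{\lambda t}f(t)=\lambda\,\mathbb E[e^{\lambda\tau'};\tau'\le t],\qquad\mathbb E[e^{\lambda\tau'}]=\prod_{j\ge2}\big(1-(2j-1)^{-2}\big)^{-1}<\infty.
$$
This proves the first claim and gives $f'=\lambda(f_1-f)$. Hence $c\triangleq1+\int t|f'|\,\mathrm dt$ is finite and $\|(Df)'\|_1\le cL$, which proves the second claim.

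*Parts 2 and 3.* Put $\Gamma=\int_0^\tau D'\,\mathrm dW$. Girsanov's theorem gives
$$
\mathbb E_{\nu,\varepsilon}F=\mathbb E\Big[F(\tau,C)\,e^{\nu C-\nu^2\tau/2}\exp\Big\{\varepsilon\big(\Gamma-\nu D(\tau)\big)-\frac{\varepsilon^2}2\int_0^\tau D'^2\,\mathrm dt\Big\}\Big].
$$
The exponential supermartingale and the Cauchy–Schwarz inequality give $\mathbb E e^{\pm\delta\Gamma}\le(\mathbb E e^{2\delta^2L^2\tau})^{1/2}$, which is finite for small $\delta$. Taylor's theorem therefore yields
$$
\mathbb E_{\nu,\varepsilon}F=\mathbb E_{\nu,0}F+\varepsilon\,\mathbb E\big[F(\tau,C)e^{\nu C-\nu^2\tau/2}(\Gamma-\nu D(\tau))\big]+O(\varepsilon^2),\tag{17}
$$
with the stated uniformity. This proves part 2.

For part 3, we claim that
$$
\mathbb E[\Gamma;\ \tau\in\mathrm dt,\ C=\pm1]=\pm\tfrac12\mathcal L(Df)(t)\,\mathrm dt.\tag{18}
$$
The symmetry $W\mapsto-W$ gives $\mathbb E[\Gamma;\tau\in\mathrm dt]=0$, so it suffices to identify $\mathbb E[C\Gamma;\tau\in\mathrm dt]$.

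Let $p>0$ and $z=\sqrt{2p}$. The martingales $e^{-pt}\sinh(zW(t))$ and $e^{-pt}\cosh(zW(t))$ are bounded up to time $\tau$. Apply Itô's isometry to the first and optional stopping to the second:
$$
\sinh z\;\mathbb E[e^{-p\tau}C\Gamma]=z\,\mathbb E\int_0^\tau e^{-pt}\cosh(zW(t))D'(t)\,\mathrm dt=z\cosh z\;\mathbb E[e^{-p\tau}D(\tau)].
$$
So the finite signed measure $\mathbb E[C\Gamma;\tau\in\mathrm dt]$ has Laplace transform $\Lambda(p)\int e^{-pt}Df\,\mathrm dt$. By part 1, $\mathcal L(Df)$ is integrable, and by (12) it has the same transform. Uniqueness of Laplace transforms proves (18).

Finally, insert $F=D(\tau)(C/\tau-\nu)$ and (18) into (17). Since
$$
\tfrac12e^{-\nu^2t/2}\big[(1/t-\nu)e^\nu+(1/t+\nu)e^{-\nu}\big]=w_\nu(t),
$$
the coefficient of $\varepsilon$ is $Q_\nu(D)$. ∎
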